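# A Theoretical Analysis of Clean Fine-Tuning as Backdoor Diffusion Across Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a backdoored classifier on clean data can collapse its Top-1 attack success rate (ASR) while its Top-K ASR stays high. We ask which label the trigger points to once it has stopped pointing to the target. For a softmax head in a multi-class directional backdoor model, we show that the trigger's effect on the logits solves an exact heat equation on the confusion graph of the classes. The graph can be frozen at the clean optimum for all time, with an error bound that involves no spectral gap. For strong triggers, this determines the ranking of the labels along the fine-tuning trajectory. Under a generic spectral condition, a strong backdoor moves before it is erased: whichever label the attacker chose, it settles on one of just two labels, the extremes of the Fiedler vector of the clean confusion graph. For every other choice of target, ASR falls to zero while the trigger still dictates the prediction. For well-separated Gaussian classes, we read the route, its time scales and the two final labels off the minimum spanning tree of the class means.

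## 1 Introduction

A backdoored model predicts a target label chosen by the attacker when its input carries a trigger [6]. The simplest repair is to fine-tune on clean data, and its success is usually measured by the drop in ASR. This measurement follows only one label, which leaves a basic question open: *when the trigger stops producing the target label, which label does it produce?*

An observation of Cheng, Zhou and Pan [3] motivates the question. In their CIFAR-10 experiment, clean fine-tuning lowers Top-1 ASR from 100% to 18.52%, yet Top-2 ASR is still 76.29%. Their theory covers the early training of a binary classifier, and they leave both fine-tuning dynamics and multi-class theory open. One might expect the trigger's push toward the target simply to fade until the true class overtakes it. With three or more classes, this picture can be wrong.

**Our perspective.** Clean data move the trigger weights of two classes toward each other, at a rate proportional to how often the model confuses those classes. Fine-tuning therefore transports the backdoor between labels, as heat spreads through a network. The hottest vertex of a network need not be the one that was heated, so a label that the attacker never chose can inherit the backdoor.

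**Related work.** Three lines of research are relevant. First, fine-tuning defenses, including tuning only the head, are evaluated in [11], and apparently removed backdoors can be reactivated [12, 17]. Universal adversarial perturbations are also known empirically to favor a few dominant labels [13].

Second, theoretical work explains how backdoors are implanted in binary models [3, 5, 9, 14]. For later training, Liang et al. [10] give local conditions under which fine-tuning preserves an attack, and Zhu et al. [18] study unlearning through a kernel model of forgetting. To our knowledge, no earlier analysis determines Top-K ASR along a fine-tuning trajectory or proves that the target changes.

Third, we use several classical ideas. Softmax likelihoods have Laplacian Hessians, a standard tool in ranking [7]. The second eigenvector governs the late location of the hottest point [1], and it has a monotone structure on trees [4]. Spanning trees describe the spectra of networks with exponentially separated rates [2].

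**Contributions.**

- We identify an exact heat equation for the trigger weights and prove a non-asymptotic frozen-graph approximation that holds for all time (Theorem 1).
- We follow a strong backdoor from poisoning to erasure. Generically, exactly two targets keep their Top-1 success in the late stage, and we determine which targets keep their Top-K success (Theorem 2, Corollary 1).
- We compute the route and its time scales from the geometry of Gaussian classes (Theorem 3).
- We show that the same two labels attract the residual backdoor of almost every initial head, with no condition on trigger strength (Proposition 3).

## 2 Setup and Multi-Class Directional Backdoor Model

**Directional backdoor model.** Labels lie in $[M]$, with $M\ge3$. A clean representation is $\mathbf x=(\mathbf s,\zeta)$. The vector $\mathbf s$ is the semantic part. The coordinate $\zeta\sim\mathcal N(0,\sigma^2)$ lies along the trigger direction and is independent of $(\mathbf s,y)$. The trigger replaces $\zeta$ by $\zeta+\mu$, where $\mu>0$. A poisoned sample is a triggered sample relabeled as $\widetilde y$.

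**Assumption 1 (Nondegenerate clean data).** *We have $\mathbb E[\mathbf s\mathbf s^\top]\succ0$, $\mathbb E e^{a\|\mathbf s\|}<\infty$ for all $a>0$, and $\Pr(y=c\mid\mathbf s)>0$ almost surely for each $c$.*

The semantic distribution is otherwise arbitrary. The direct extension of the model in [3], with a constant coordinate for biases, is

$$y\text{ uniform on }[M],\qquad \mathbf s=(1,\ \mathbf m_y+\sigma\boldsymbol\xi),\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_d).\tag{1}$$

**Training setup.** A head $\mathbf W=(\boldsymbol\Theta,\mathbf r)$ has logits $\mathbf W\mathbf x=\boldsymbol\Theta\mathbf s+\mathbf r\zeta$ and probabilities $\mathbf p_{\mathbf W}=\operatorname{softmax}(\mathbf W\mathbf x)$. We call $\mathbf r\in\mathbb R^M$ the *trigger weights*. Softmax ignores common shifts, so we take all columns of $\mathbf W$ in $\mathbf 1^\perp$, which gradient updates preserve. We write $\boldsymbol\Pi$ for the projection onto $\mathbf 1^\perp$ and $\mathbf e_c$ for coordinate vectors. Heads are measured in the Frobenius norm.

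Let $\mathrm{CE}$ denote cross-entropy, and let $\mathcal R(\mathbf W)=\mathbb E\,\mathrm{CE}(\mathbf W\mathbf x,y)$ be the clean risk. It has a unique minimizer $\mathbf W^\star=(\boldsymbol\Theta^\star,\mathbf 0)$; see Appendix A. For a poisoning ratio $\alpha\in(0,1)$, the *poisoned head* is the minimizer of

$$(1-\alpha)\mathcal R(\mathbf W)+\alpha\,\mathbb E\,\mathrm{CE}(\mathbf W\mathbf x+\mu\mathbf r,\widetilde y).\tag{2}$$

Clean fine-tuning is the flow $\dot{\mathbf W}^t=-\nabla\mathcal R(\mathbf W^t)$, which trains both $\boldsymbol\Theta$ and $\mathbf r$. The triggered logits are $\mathbf Z^t=\mathbf W^t\mathbf x+\mu\mathbf r^t$. We write $\mathrm{ASR}_K(t)$ for the probability, given $y\ne\widetilde y$, that $Z^t_{\widetilde y}$ is among their $K$ largest entries.

**Confusion graph.** Join classes $a$ and $b$ by an edge of weight

$$q_{ab}(\mathbf W)=\mathbb E[p_{\mathbf W,a}\,p_{\mathbf W,b}]>0.$$

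The Laplacian of this graph is $\mathbf L(\mathbf W)=\mathbb E[\operatorname{diag}(\mathbf p_{\mathbf W})-\mathbf p_{\mathbf W}\mathbf p_{\mathbf W}^\top]$. We omit the argument when $\mathbf W=\mathbf W^\star$. Let $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be the eigenvalues of $\mathbf L$, and put $\mathbf P_t=e^{-\sigma^2t\mathbf L}$. These objects depend only on the clean distribution.

**Assumption 2 (Generic confusion graph).** *We have $\lambda_2<\lambda_3$, and the unit eigenvector $\boldsymbol\phi$ for $\lambda_2$ (the Fiedler vector) has distinct nonzero entries.*

We call the classes $c_+=\arg\max_c\phi_c$ and $c_-=\arg\min_c\phi_c$ the *poles*. Assumption 1 is in force throughout. Assumption 2 is used only where stated, and Section 4 verifies it for generic Gaussian classes.

## 3 Clean Fine-Tuning as Diffusion on the Confusion Graph

We first derive the heat equation (Lemma 1) and control the motion of its edge weights (Lemma 2), which lets us freeze the graph (Theorem 1). We then find the initial condition that poisoning creates (Lemma 3) and follow it until erasure (Theorem 2). All proofs are in Appendix A.

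**Exact dynamics.** Write $\operatorname{osc}(\mathbf r)=\max_c r_c-\min_c r_c$.

**Lemma 1 (Heat equation).** *For every head, $\nabla_{\mathbf r}\mathcal R(\mathbf W)=\sigma^2\mathbf L(\mathbf W)\mathbf r$. Hence*

$$\dot r^t_a=\sigma^2\sum_b q_{ab}(\mathbf W^t)\,(r^t_b-r^t_a),\tag{3}$$

*and $\operatorname{osc}(\mathbf r^t)$ is nonincreasing.*

Equation (3) is nonlinear, because the edge weights depend on the backdoor and on the moving semantic weights. Their total deviation from the clean graph is nevertheless bounded.

**Lemma 2 (Graph stability).** *For every initial head, $\|\mathbf W^t-\mathbf W^\star\|$ is nonincreasing, and*

$$\int_0^\infty\sum_{a<b}\Big(\sqrt{q_{ab}(\mathbf W^t)}-\sqrt{q_{ab}}\Big)^2dt\le\tfrac12\|\mathbf W^0-\mathbf W^\star\|^2.$$

**Theorem 1 (Frozen-graph dynamics).** *For every initial head and every $t\ge0$,*

$$\|\mathbf r^t-\mathbf P_t\mathbf r^0\|\le\sigma\,\|\mathbf W^0-\mathbf W^\star\|\operatorname{osc}(\mathbf r^0).\tag{4}$$

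*Consequently, for every input,*

$$\|\mathbf Z^t-\boldsymbol\Theta^\star\mathbf s-\mu\mathbf P_t\mathbf r^0\|\le\|\mathbf W^0-\mathbf W^\star\|\big(\|\mathbf x\|+\sigma\mu\operatorname{osc}(\mathbf r^0)\big).\tag{5}$$

The bound (4) contains no factor of time, dimension, number of classes or spectral gap. This matters for well-separated classes, whose edge weights are exponentially small and whose relaxation times are exponentially long.

**What poisoning implants.** In the rest of this section, $\mu\to\infty$ with $\alpha$ and the clean distribution fixed. Define $\Lambda$ by $\Lambda e^\Lambda=\mu^2$, so that $\Lambda\sim2\log\mu$.

**Lemma 3 (Point source).** *The poisoned head $\mathbf W^0$ satisfies*

$$\|\mathbf W^0-\mathbf W^\star\|=O\Big(\frac{\log\mu}{\mu}\Big),\qquad \mu\mathbf r^0=\Lambda\,\boldsymbol\Pi\mathbf e_{\widetilde y}+O(1).$$

To leading order, poisoning raises the target logit on triggered inputs by $\Lambda$ and changes nothing else. In particular, the right side of (5) tends to zero.

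**Main dynamics result.** Define the erasure time $T_\mu=\log\Lambda/(\sigma^2\lambda_2)$.

**Theorem 2 (Trajectory of a strong backdoor).** *Fine-tune from the poisoned head, and let $\mu\to\infty$. The clean risk tends to its minimum uniformly in $t$. Moreover:*

1. *(Diffusion.) Fix $t\ge0$. If $(\mathbf P_t)_{a\widetilde y}>(\mathbf P_t)_{b\widetilde y}$, then $\Pr(Z^t_a>Z^t_b)\to1$.*
2. *(Retargeting.) Under Assumption 2, there is a time $t_*$, depending only on the clean distribution, with the following property. If $t=t(\mu)\ge t_*$ and $T_\mu-t\to\infty$, then with probability tending to one the entries of $\mathbf Z^t$ are ordered as those of $\phi_{\widetilde y}\boldsymbol\phi$.*
3. *(Erasure.) Under Assumption 2, if $t-T_\mu\to\tau\in(-\infty,\infty]$, then for every input*
$$\mathbf Z^t\to\boldsymbol\Theta^\star\mathbf s+e^{-\sigma^2\lambda_2\tau}\,\phi_{\widetilde y}\boldsymbol\phi.$$

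Since $t_*$ is fixed and $T_\mu\to\infty$, the second stage fills all but a vanishing fraction of the backdoor's lifetime. In that stage, the ranking retains a single bit of the attacker's choice, the sign of $\phi_{\widetilde y}$.

**Corollary 1 (Top-K law).** *In the setting of Theorem 2(2), with probability tending to one a triggered input is classified as $c_+$ if $\phi_{\widetilde y}>0$, and as $c_-$ otherwise. Also,*

$$\mathrm{ASR}_K(t)\to\mathbb I\Big\{\#\{c:\phi_c/\phi_{\widetilde y}>1\}<K\Big\}.$$

*If $\boldsymbol\phi$ has $M_+$ positive and $M_-$ negative entries, this limit is one for exactly $\min(K,M_+)+\min(K,M_-)$ targets. For $K=1$, these targets are the two poles.*

For the other $M-2$ targets, the defender sees asymptotically optimal clean risk and vanishing ASR while the trigger sends almost every input to one class. A binary model cannot show this, because both of its classes are poles.

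## 4 From Class Geometry to Top-K Lifetimes

We now specialize to the Gaussian model (1).

**Overlapping classes.** Let $\mathbf G$ be the Gram matrix of the centered class means.

**Proposition 1 (High noise and genericity).** *As $\sigma\to\infty$,*

$$\mathbf L=\frac{\boldsymbol\Pi}{M}-\frac{\mathbf G}{M^2\sigma^2}+O(\sigma^{-3}).$$

*If $d\ge M-1$, then for every $\sigma>0$, Assumption 2 holds for Lebesgue-almost every choice of means.*

At high noise, the poles are therefore generically the two extreme classes along the first principal axis of the means. Some asymmetry is necessary. If the means form a regular simplex, all edge weights agree and the target remains the largest entry of $\mathbf P_t\mathbf e_{\widetilde y}$.

**Well-separated classes.** Suppose the distances $\ell_{ab}=\|\mathbf m_a-\mathbf m_b\|$ are distinct. Let $\mathcal T$ be the Euclidean minimum spanning tree of the means, and let $\ell_{\max}$ be the length of its longest edge. For a class $g$, write

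$$a\succ_g b\quad\text{if the longest edge on the tree path between }a\text{ and }b\text{ separates }a\text{ from }g.$$

Fix a scale $\ell\in(0,\ell_{\max})$ that is not the length of a tree edge. Delete all tree edges longer than $\ell$, and let $S$ be the component containing $\widetilde y$. The *exit* of $S$ is the endpoint in $S$ of the shortest tree edge leaving $S$.

**Theorem 3 (Spanning-tree law).** *Let $\sigma\to0$ with the means fixed.*

1. *At time $t=e^{\ell^2/(8\sigma^2)}$, we have $\mathbf P_t\mathbf e_{\widetilde y}=\mathbf 1_S/|S|+o(1)$. For small $\sigma$, its entries on $S$ are strictly ordered by $\succ_g$, where $g$ is the exit of $S$.*
2. *Let the longest tree edge $\{g,g'\}$ split the classes into $U\ni g$ and $U'\ni g'$. For small $\sigma$, Assumption 2 holds and $\boldsymbol\phi$ has opposite signs on $U$ and $U'$. The values $|\phi_c|$ are ordered by $\succ_g$ on $U$ and by $\succ_{g'}$ on $U'$. Both poles are leaves of $\mathcal T$, and*
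$$\lambda_2=e^{-(\ell_{\max}^2+o(1))/(8\sigma^2)}.$$

Now fix a small $\sigma$ and let $\mu\to\infty$. By Theorem 2(1), at the time in part 1, $\mathrm{ASR}_K$ tends to one if $\widetilde y$ is among the first $K$ classes of $S$ under $\succ_g$, and to zero otherwise. The backdoor spreads over the target's cluster and peaks at the member most remote from the exit in this order.

For example, put three means at $-2$, $0$ and $1$ on a line, and target the class at $0$. On the time scale $e^{1/(8\sigma^2)}$, the backdoor passes to the class at $1$. Top-1 ASR drops from one to zero, and Top-2 ASR remains one. Erasure takes time $e^{(4+o(1))/(8\sigma^2)}\log\Lambda$, so its exponent is four times that of the apparent repair.

**Moderate triggers.** Theorem 1 is non-asymptotic, so it also covers triggers of only polynomial strength in $1/\sigma$. Here we start from a planted point source.

**Proposition 2 (Cluster backdoors).** *Fix $A>\frac M2\max_{a,b}\ell_{ab}^2$. Start from $\boldsymbol\Theta^0=\boldsymbol\Theta^\star$ and $\mu\mathbf r^0=A\sigma^{-2}\boldsymbol\Pi\mathbf e_{\widetilde y}$. Let $\sigma\to0$ and $\sigma\mu\to\infty$. At time $t=e^{\ell^2/(8\sigma^2)}$, with probability tending to one, the top $|S|$ labels of a triggered input of class $y$ are the members of $S$, in increasing order of distance from $\mathbf m_y$.*

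The backdoor again occupies all of $S$, but now the clean logits decide the order within $S$. Thus $\mathrm{ASR}_{|S|}\to1$, and triggered inputs from outside $S$ are still misclassified. Top-1 ASR counts only those classes whose nearest member of $S$ is $\widetilde y$, and there may be none.

## 5 From Label Diffusion to Defense Implications

**Arbitrary backdoors.** The poles also govern backdoors that are weak, or that were not produced by minimizing (2).

**Proposition 3 (Universal residual).** *Under Assumption 2, for every initial head there is a number $F(\mathbf W^0)$ such that*

$$e^{\sigma^2\lambda_2t}\,\mathbf r^t\to F(\mathbf W^0)\,\boldsymbol\phi\qquad(t\to\infty).$$

*Moreover, $F(\mathbf W^0)\ne0$ for Lebesgue-almost every initial head.*

For such a head and any sufficiently late stopping time, amplifying the trigger at test time sends any given input to a pole. Fine-tuning shrinks the residual, but the label it favors no longer changes.

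**Finite clean sets.** Retargeting does not require access to the population risk.

**Proposition 4 (Empirical fine-tuning).** *Theorem 2 and Corollary 1 hold in probability if fine-tuning uses the empirical risk of $n$ independent clean samples, where $n/\mu^2\to\infty$.*

**Implications for evaluation.** In the retargeting stage, a target that is not a pole has ASR tending to zero, although the trigger still controls the prediction. Accuracy on triggered inputs, which benchmarks such as [16] report, exposes this failure. A histogram of the predictions on those inputs identifies the new target.

## 6 Discussion and Limitations

**Scope of the theoretical model.** We fine-tune a softmax head on a fixed representation by gradient flow. The independence of the trigger coordinate is essential to our proof. The equation (3) remains exact if $\boldsymbol\Theta\mathbf s$ is replaced by any trainable network of $\mathbf s$, but Theorem 1 uses convexity. We do not treat triggers that pass through trainable ReLU gates, as they do in [3].

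**Limitations and implications.** Theorem 2 is asymptotic, and $T_\mu$ grows only like $\log\log\mu$. The pole wins once the gaps in $\mu\mathbf r^t$ exceed those in the clean logits. This can require a very strong trigger or amplification at test time, and Proposition 2 shows that the order of limits matters. We report no experiments and do not claim that diffusion alone accounts for the ResNet measurements in [3]. The theory does give a testable prediction: under head fine-tuning, the trigger's logit shift should flow to the classes confused with the target and then align with the Fiedler vector.

## A Proofs of Main Theoretical Results

We first record the consequences of Assumption 1. The risk $\mathcal R$ is smooth with bounded Hessian, and $\mathbf L(\cdot)$ is Lipschitz.

The second derivative of $\mathcal R$ in a centered direction $\mathbf V\ne\mathbf 0$ is $\mathbb E\operatorname{Var}_{c\sim\mathbf p_{\mathbf W}}[(\mathbf V\mathbf x)_c]$. This is positive because $\mathbb E[\mathbf x\mathbf x^\top]\succ0$. Hence $\mathcal R$ is strongly convex on every ball.

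Also, $\mathcal R(\mathbf W)\ge\mathbb E[\max_c(\mathbf W\mathbf x)_c-(\mathbf W\mathbf x)_y]$. The right side is continuous, positively homogeneous, and positive for $\mathbf W\ne\mathbf 0$. So $\mathcal R$ is coercive, and both $\mathcal R$ and (2) have unique minimizers. The symmetry $\mathcal R(\boldsymbol\Theta,\mathbf r)=\mathcal R(\boldsymbol\Theta,-\mathbf r)$ gives $\mathbf r^\star=\mathbf 0$. We write $\mathbf p^\star=\mathbf p_{\mathbf W^\star}$.

### A.1 Proof of Lemma 1

We have $\nabla_{\mathbf r}\mathcal R=\mathbb E[(\mathbf p_{\mathbf W}-\mathbf e_y)\zeta]$. Gaussian integration by parts, conditionally on $(\mathbf s,y)$, turns this into

$$\sigma^2\,\mathbb E[\partial_\zeta\mathbf p_{\mathbf W}]=\sigma^2\mathbf L(\mathbf W)\mathbf r.$$

This gives (3). There, every maximal coordinate has nonpositive derivative and every minimal coordinate has nonnegative derivative. So the oscillation cannot increase. □

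### A.2 Proof of Lemma 2

Convexity gives

$$\frac{d}{dt}\,\tfrac12\|\mathbf W^t-\mathbf W^\star\|^2\le-\big(\mathcal R(\mathbf W^t)-\mathcal R(\mathbf W^\star)\big)\le0.\tag{A1}$$

Since $\nabla\mathcal R(\mathbf W^\star)=\mathbf 0$, the excess risk is the expected Bregman divergence of log-sum-exp:

$$\mathcal R(\mathbf W)-\mathcal R(\mathbf W^\star)=\mathbb E\,\mathrm{KL}(\mathbf p^\star\|\mathbf p_{\mathbf W}).$$

With its diagonal included, $q(\mathbf W)=\mathbb E[\mathbf p_{\mathbf W}\otimes\mathbf p_{\mathbf W}]$ is a symmetric probability distribution on $[M]^2$. The inequality $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ and the joint convexity of KL give

$$2\sum_{a<b}\Big(\sqrt{q_{ab}(\mathbf W)}-\sqrt{q_{ab}}\Big)^2\le\mathrm{KL}\big(q\,\|\,q(\mathbf W)\big)\le2\,\mathbb E\,\mathrm{KL}(\mathbf p^\star\|\mathbf p_{\mathbf W}).$$

Integrate along the flow and apply (A1). □

### A.3 Proof of Theorem 1

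Put $\bar{\mathbf r}^t=\mathbf P_t\mathbf r^0$. For a pair $a<b$, abbreviate

$$X=r^t_a-r^t_b,\qquad Y=\bar r^t_a-\bar r^t_b,\qquad q'=q_{ab}(\mathbf W^t),\qquad q=q_{ab}.$$

By Lemma 1,

$$\frac{d}{dt}\,\tfrac12\|\mathbf r^t-\bar{\mathbf r}^t\|^2=-\sigma^2\sum_{a<b}(q'X-qY)(X-Y).$$

Each summand satisfies the identity

$$(q'X-qY)(X-Y)=\big(\sqrt{q'}X-\sqrt q\,Y\big)^2-\big(\sqrt{q'}-\sqrt q\big)^2XY.$$

Neither flow increases oscillation, so $|X|,|Y|\le\operatorname{osc}(\mathbf r^0)$. The derivative is therefore at most

$$\sigma^2\operatorname{osc}(\mathbf r^0)^2\sum_{a<b}\big(\sqrt{q'}-\sqrt q\big)^2.$$

Integrating and applying Lemma 2 proves (4).

The vector on the left of (5) equals $(\mathbf W^t-\mathbf W^\star)\mathbf x+\mu(\mathbf r^t-\bar{\mathbf r}^t)$. Bound its two terms by Lemma 2 and (4). □

### A.4 Proof of Lemma 3

Consider the competitor with $\boldsymbol\Theta=\boldsymbol\Theta^\star$ and $\mu\mathbf r=2(\log\mu)\boldsymbol\Pi\mathbf e_{\widetilde y}$. Its excess clean risk is $O(\mu^{-2}\log^2\mu)$, because the Hessian is bounded. Its poisoned loss is $O(\mu^{-2})$, by the exponential moment assumption and the bound $\mathrm{CE}(\mathbf z,\widetilde y)\le\sum_{c\ne\widetilde y}e^{z_c-z_{\widetilde y}}$.

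At the minimizer $\mathbf W^0$, both the excess clean risk and the poisoned loss are therefore $O(\mu^{-2}\log^2\mu)$. Convexity, together with strong convexity near $\mathbf W^\star$, gives the first claim.

Put $\delta_c=\mu(r^0_{\widetilde y}-r^0_c)$, so that $\delta_{\widetilde y}=0$. Since $\mathbf W^0\to\mathbf W^\star$ and the poisoned loss vanishes, $\delta_c\to\infty$ for every $c\ne\widetilde y$. Let $\widetilde{\mathbf p}$ be the softmax of the triggered logits. For $c\ne\widetilde y$,

$$e^{\delta_c}\,\widetilde p_c=\widetilde p_{\widetilde y}\;e^{(\mathbf W^0\mathbf x)_c-(\mathbf W^0\mathbf x)_{\widetilde y}}\to p^\star_c/p^\star_{\widetilde y}$$

pointwise, and the left side is dominated by $e^{C\|\mathbf x\|}$. Hence

$$\mathbb E[\widetilde p_c(\zeta+\mu)]=\mu e^{-\delta_c}(\beta_c+o(1)),\qquad\beta_c=\mathbb E[p^\star_c/p^\star_{\widetilde y}]\in(0,\infty).$$

The gradient of (2) has centered columns, so the full gradient vanishes at $\mathbf W^0$. By Lemma 1, its $r_c$ component gives

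$$(1-\alpha)\sigma^2\sum_b q_{cb}(\mathbf W^0)(\delta_c-\delta_b)=\alpha\mu^2e^{-\delta_c}(\beta_c+o(1)),\qquad c\ne\widetilde y.\tag{A2}$$

If $c$ maximizes $\delta_c$, the sum in (A2) is at least $q_{c\widetilde y}(\mathbf W^0)\delta_c$. If $c$ minimizes $\delta_c$ over $c\ne\widetilde y$, the sum is at most $q_{c\widetilde y}(\mathbf W^0)\delta_c$. These edge weights have positive limits, so

$$C^{-1}\mu^2\le\delta_ce^{\delta_c}\le C\mu^2\qquad\text{for every }c\ne\widetilde y.$$

Thus $\delta_c=\Lambda+O(1)$. Since $\mathbf r^0$ is centered, this is the second claim. □

### A.5 Proofs of Theorem 2 and Corollary 1

The claim about clean risk follows from Lemmas 2 and 3. By (5) and Lemma 3, uniformly in $t$,

$$\mathbf Z^t=\boldsymbol\Theta^\star\mathbf s+\mathbf P_t(\Lambda\boldsymbol\Pi\mathbf e_{\widetilde y}+\mathbf b_\mu)+O\Big(\frac{(\|\mathbf x\|+\log\mu)\log\mu}{\mu}\Big),\tag{A3}$$

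where $\mathbf b_\mu\in\mathbf 1^\perp$ is bounded. For fixed $t$ and $\mathbf x$, this gives $\mathbf Z^t/\Lambda\to\mathbf P_t\mathbf e_{\widetilde y}-\mathbf 1/M$. Part 1 follows.

Under Assumption 2, the spectral decomposition of $\mathbf P_t$ writes the middle term of (A3) as

$$e^{\sigma^2\lambda_2(T_\mu-t)}\big(\phi_{\widetilde y}\boldsymbol\phi+\boldsymbol\varepsilon\big),\qquad\|\boldsymbol\varepsilon\|\le e^{-\sigma^2(\lambda_3-\lambda_2)t}+O(1/\Lambda).\tag{A4}$$

In the setting of part 3 we have $t\to\infty$, so (A4) proves that part.

For part 2, set

$$\kappa=\min_c|\phi_c|\cdot\min_{a\ne b}|\phi_a-\phi_b|,\qquad t_*=\frac{\log(4/\kappa)}{\sigma^2(\lambda_3-\lambda_2)}.$$

For $t\ge t_*$ and large $\mu$, we have $\|\boldsymbol\varepsilon\|\le\kappa/3$. The entries of $\phi_{\widetilde y}\boldsymbol\phi+\boldsymbol\varepsilon$ then have the order of $\phi_{\widetilde y}\boldsymbol\phi$, with gaps at least $\kappa/3$. The prefactor in (A4) diverges, while the other terms of (A3) stay bounded for each input. This proves part 2.

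In this order, class $c$ outranks the target exactly when $\phi_{\widetilde y}\phi_c>\phi_{\widetilde y}^2$. Counting targets separately among the positive and negative entries gives Corollary 1. □

### A.6 Proof of Proposition 1

In model (1), the log-posterior is linear in $\mathbf s$ up to a common shift. Hence $\mathbf p^\star$ is the posterior, $\mathbb E\mathbf p^\star=\mathbf 1/M$, and

$$\mathbf L=\boldsymbol\Pi/M-\operatorname{Cov}(\mathbf p^\star).$$

Up to a common shift, the logits are $\langle\mathbf m_c,\boldsymbol\xi\rangle/\sigma+O(\sigma^{-2})$. Let $\bar{\mathbf m}$ be the average of the means. Taylor expansion gives, in $L^2$,

$$p^\star_c=\frac1M+\frac{\langle\mathbf m_c-\bar{\mathbf m},\boldsymbol\xi\rangle}{M\sigma}+O(\sigma^{-2}).$$

This proves the expansion of $\mathbf L$.

For genericity, let $\boldsymbol\Gamma$ be the Gram matrix of the vectors $(\mathbf m_c-\mathbf m_M)/\sigma$, $c<M$, and set $\Gamma_{cM}=0$. Given $y$, the logit differences relative to class $M$ are Gaussian, with covariance $\boldsymbol\Gamma$ and means $\Gamma_{cy}-\Gamma_{cc}/2$. Each $q_{ab}$ integrates a fixed bounded function against these densities. It is therefore real-analytic on the connected cone $\boldsymbol\Gamma\succ0$.

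Let $\mathcal V$ consist of the vectors $\boldsymbol\Pi\mathbf e_a$ and $\mathbf e_a-\mathbf e_b$, $a\ne b$. With determinants taken on $\mathbf 1^\perp$, define the analytic function

$$H(\boldsymbol\Gamma)=\prod_{\mathbf v\in\mathcal V}\det[\mathbf v,\mathbf L\mathbf v,\dots,\mathbf L^{M-2}\mathbf v].$$

By the Vandermonde formula, $H\ne0$ exactly when $\mathbf L$ has simple spectrum on $\mathbf 1^\perp$ and no eigenvector there is orthogonal to a member of $\mathcal V$. This open condition implies Assumption 2.

Since $d\ge M-1$, every positive definite form on $\mathbf 1^\perp$ occurs as $\mathbf G$. Choose one that satisfies the open condition. By the expansion, $\mathbf L$ also satisfies it for large $\sigma$. Thus $H\not\equiv0$, and its zero set is null.

Finally, independent Gaussian means give $\boldsymbol\Gamma$ a Wishart density. So for any fixed $\sigma$, the exceptional choices of means form a null set. □

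### A.7 Proof of Theorem 3

We use two standard properties of the minimum spanning tree. The shortest pair leaving any set of vertices is a tree edge. A pair that is not a tree edge is longer than every edge on the tree path joining its ends.

**Lemma A1 (Edge weights).** *For every pair, $q_{ab}\le e^{-\ell_{ab}^2/(8\sigma^2)}$. For tree edges, $q_{ab}=e^{-(\ell_{ab}^2+o(1))/(8\sigma^2)}$. In particular, $q_f/q_e\to0$ whenever $e$ is a tree edge and $f$ is a longer pair.*

*Proof.* Let $\varphi_c$ be the density of $\mathcal N(\mathbf m_c,\sigma^2\mathbf I)$, and let $\Phi$ be the standard normal distribution function. Then

$$q_{ab}=\frac1M\int\frac{\varphi_a\varphi_b}{\sum_c\varphi_c}\le\frac1M\int\min(\varphi_a,\varphi_b)=\frac2M\Phi\Big(-\frac{\ell_{ab}}{2\sigma}\Big),$$

which gives the upper bound.

Let $\{a,b\}$ be a tree edge. No third mean lies in the closed ball with diameter $[\mathbf m_a,\mathbf m_b]$. Indeed, its distances to both endpoints would be less than $\ell_{ab}$, so one of these two pairs could replace the edge and shorten the tree.

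Hence, on a ball of small radius $\eta$ about the midpoint, the nearest mean is $\mathbf m_a$ or $\mathbf m_b$. On this ball, the integrand is at least

$$\frac{\min(\varphi_a,\varphi_b)}{M}\ge\frac{(2\pi\sigma^2)^{-d/2}}{M}\,e^{-(\ell_{ab}/2+\eta)^2/(2\sigma^2)}.$$

Let $\sigma\to0$ and then $\eta\to0$. □

Write $\mathbf L_S$ for the Laplacian of the weighted graph induced on $S$.

**Lemma A2 (Order of potentials).** *Let $S$ span a subtree of $\mathcal T$, and let $g\in S$. Suppose that, as $\sigma\to0$, a vector $\mathbf h\in\mathbb R^S$ and a number $J>0$ satisfy*

$$\mathbf L_S\mathbf h=J\big(\mathbf 1_S/|S|-\mathbf e_g+o(1)\big).\tag{A5}$$

*Then for small $\sigma$, $h_a>h_b$ whenever $a\succ_g b$.*

*Proof.* Call $I_{ab}=q_{ab}(h_a-h_b)$ the current from $a$ to $b$. If $h_a>h_b$, sum (A5) over $\{c:h_c\ge h_a\}$. All currents leaving this set are positive, so $I_{ab}\le2J$ for small $\sigma$.

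For a pair $f$ in $S$ that is not a tree edge, add the potential differences along its tree path. By Lemma A1,

$$|I_f|\le2J\sum_{e\text{ on the path}}q_f/q_e=o(J).$$

For a tree edge $e$ in $S$, let $S_e$ be the part of $S$ that it separates from $g$. Summing (A5) over $S_e$ shows that $e$ carries the current $J(|S_e|/|S|+o(1))$ toward $g$. Crossing $e$ away from $g$ therefore raises $\mathbf h$ by $\Theta(J/q_e)$. By Lemma A1, the contribution of the longest edge on any path dominates all the others. □

*Proof of part 1.* Put $\mathbf h(v)=e^{-v\mathbf L}\mathbf e_{\widetilde y}$, which is a probability vector, and $V=\sigma^2e^{\ell^2/(8\sigma^2)}$. Let $\epsilon$ be the weight of the shortest pair leaving $S$. This pair is a tree edge longer than $\ell$. By Lemma A1, $\epsilon V\to0$, and every other pair leaving $S$ has weight $o(\epsilon)$.

The restriction of $\mathbf h$ to $S$ satisfies

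$$\dot{\mathbf h}_S=-\mathbf L_S\mathbf h_S-\mathbf j,\qquad j_a=\sum_{b\notin S}q_{ab}(h_a-h_b),\qquad\|\mathbf j\|=O(\epsilon).$$

The mass outside $S$ is therefore $O(\epsilon V)=o(1)$ throughout $[0,V]$. This finishes the proof if $|S|=1$.

Otherwise, let $\gamma$ be the spectral gap of $\mathbf L_S$. Cauchy–Schwarz along tree paths shows that $\gamma$ is at least $M^{-2}$ times the smallest weight of a tree edge in $S$. These edges are shorter than $\ell$. Hence $\epsilon/\gamma\to0$ and $\gamma V\ge e^{c/\sigma^2}$ for some $c>0$. In particular, $e^{-\gamma V/2}=o(\epsilon)$.

Let $\boldsymbol\Pi_S$ be the centering projection on $\mathbb R^S$. Variation of constants gives

$$\|\boldsymbol\Pi_S\mathbf h_S(v)\|\le e^{-\gamma v}+O(\epsilon/\gamma).$$

Uniformly on $[V/2,V]$, we conclude that

$$\mathbf h=\mathbf 1_S/|S|+o(1),\qquad\mathbf j=J(\mathbf e_g+o(1)),\qquad J=\epsilon/|S|.$$

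Apply variation of constants again, starting at $V/2$:

$$\mathbf L_S\mathbf h_S(V)=\mathbf L_Se^{-V\mathbf L_S/2}\,\mathbf h_S(V/2)-\int_0^{V/2}\mathbf L_Se^{-v\mathbf L_S}\,\mathbf j(V-v)\,dv.$$

The first term is $O(e^{-\gamma V/2})=o(J)$. For the second, the spectral theorem gives

$$\int_0^\infty\|\mathbf L_Se^{-v\mathbf L_S}\|_{\mathrm{op}}\,dv\le|S|,\qquad\int_0^{V/2}\mathbf L_Se^{-v\mathbf L_S}\,dv=\boldsymbol\Pi_S+o(1).$$

Thus $\mathbf L_S\mathbf h_S(V)=-J\boldsymbol\Pi_S\mathbf e_g+o(J)$. This is (A5), and Lemma A2 applies. □

*Proof of part 2.* Put $\epsilon=q_{gg'}$. Every other pair between $U$ and $U'$ has weight $o(\epsilon)$.

The matrix $\mathbf L_U\oplus\mathbf L_{U'}$ has kernel $\operatorname{span}(\mathbf 1_U,\mathbf 1_{U'})$. By the gap bound above, its other eigenvalues are at least some $\gamma$ with $\epsilon/\gamma\to0$. Since $\mathbf L\succeq\mathbf L_U\oplus\mathbf L_{U'}$, we get $\lambda_3\ge\gamma$. The test vector $\mathbf 1_U/|U|-\mathbf 1_{U'}/|U'|$ gives $\lambda_2=O(\epsilon)$.

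Hence $\lambda_2$ is simple, and $\boldsymbol\phi$ lies within $\sqrt{\lambda_2/\gamma}=o(1)$ of that kernel. Because $\boldsymbol\phi\perp\mathbf 1$, a multiple $\mathbf h$ of it satisfies

$$\mathbf h=\mathbf 1_U/|U|-\mathbf 1_{U'}/|U'|+o(1).$$

Summing $\mathbf L\mathbf h=\lambda_2\mathbf h$ over $U$ yields $\lambda_2=\epsilon(1/|U|+1/|U'|+o(1))$. Lemma A1 then gives the stated exponent. On $U$, the eigenvalue equation becomes

$$\mathbf L_U\mathbf h_U=\lambda_2\big(\mathbf 1_U/|U|-\mathbf e_g+o(1)\big).$$

Lemma A2 orders $\mathbf h$ on $U$, and the same argument orders $-\mathbf h$ on $U'$. All entries are therefore distinct and nonzero. Finally, $|\phi_c|$ increases along each tree edge directed away from $\{g,g'\}$, so its maximum on either side is at a leaf. □

### A.8 Proof of Proposition 2

Here $\|\mathbf W^0-\mathbf W^\star\|\le A/(\sigma^2\mu)$. After multiplication by $\sigma^2$, the error in (5) is at most $(A/\mu)(\|\mathbf x\|+A/\sigma)$, which tends to zero in probability. By Theorem 3(1), given $y$ and up to a common shift,

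$$\sigma^2Z^t_c\to-\tfrac12\|\mathbf m_c-\mathbf m_y\|^2+\frac{A}{|S|}\,\mathbb I\{c\in S\}$$

in probability. The condition on $A$ places every member of $S$ above every other class. Within $S$, the distances from $\mathbf m_y$ are distinct and determine the order. □

### A.9 Proof of Proposition 3

The existence of the limit is an instance of Levinson's method [8], and we give the argument. Work on $\mathbf 1^\perp$, with operator norms, and set

$$\mathbf N=\sigma^2(\mathbf L-\lambda_2\mathbf I)\succeq0,\qquad\mathbf B_t=\sigma^2(\mathbf L(\mathbf W^t)-\mathbf L).$$

By Lemma 2 and strong convexity on balls, $\mathbf W^t\to\mathbf W^\star$ exponentially. Hence $\int_0^\infty\|\mathbf B_t\|\,dt<\infty$.

Let $\dot{\mathbf U}_t=-(\mathbf N+\mathbf B_t)\mathbf U_t$ with $\mathbf U_0=\mathbf I$. Then $e^{\sigma^2\lambda_2t}\mathbf r^t=\mathbf U_t\mathbf r^0$ and $\|\mathbf U_t\|\le\exp\int_0^\infty\|\mathbf B_v\|\,dv$. Since $e^{-t\mathbf N}\to\boldsymbol\phi\boldsymbol\phi^\top$, dominated convergence gives

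$$\mathbf U_t=e^{-t\mathbf N}-\int_0^te^{-(t-v)\mathbf N}\mathbf B_v\mathbf U_v\,dv\ \to\ \boldsymbol\phi\,\mathbf a^\top,\qquad\mathbf a^\top=\boldsymbol\phi^\top\Big(\mathbf I-\int_0^\infty\mathbf B_v\mathbf U_v\,dv\Big).$$

This proves the limit, with $F(\mathbf W^0)=\mathbf a(\mathbf W^0)^\top\mathbf r^0$.

On the unit ball about $\mathbf W^\star$, the flow contracts distances at a uniform exponential rate. So $\mathbf W^0\mapsto\mathbf B$ is Lipschitz from this ball into $L^1(0,\infty)$. By Grönwall's inequality, $\mathbf a$ is Lipschitz there too. Also $\mathbf a(\mathbf W^\star)=\boldsymbol\phi$.

Suppose $\mathbf W$ and $\mathbf W'=\mathbf W+(\mathbf 0,h\boldsymbol\phi)$, with $h>0$, both lie within $\eta$ of $\mathbf W^\star$. Then

$$F(\mathbf W')-F(\mathbf W)=h\,\mathbf a(\mathbf W')^\top\boldsymbol\phi+\big(\mathbf a(\mathbf W')-\mathbf a(\mathbf W)\big)^\top\mathbf r\ge h(1-C\eta).$$

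For small $\eta$, each line in this direction contains at most one zero of $F$ in the $\eta$-ball. By Fubini's theorem, the zeros in that ball form a null set.

Finally, $F(\mathbf W^t)=e^{-\sigma^2\lambda_2t}F(\mathbf W^0)$, and every trajectory lies in the $\eta$-ball at some integer time. The flow maps are diffeomorphisms. So the full zero set lies in a countable union of null sets. □

### A.10 Proof of Proposition 4

Let $\widehat{\mathcal R}$ be the empirical risk, and let $\widehat{\mathbf W}^t$ be its flow from the poisoned head. Let $\epsilon_n$ be the supremum of $\|\nabla\widehat{\mathcal R}-\nabla\mathcal R\|$ over the unit ball about $\mathbf W^\star$.

A class of functions indexed by a bounded Euclidean set is Donsker if it is Lipschitz in the index with a square-integrable constant [15, Example 19.7]. The sample gradients are square-integrable and have Lipschitz constant at most $\|\mathbf x\|^2$. Hence $\epsilon_n=O_P(n^{-1/2})$.

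Let $c>0$ be a strong convexity constant of $\mathcal R$ on the ball. While $\widehat{\mathbf W}^t$ remains in the ball, $D=\|\widehat{\mathbf W}^t-\mathbf W^t\|$ satisfies

$$\tfrac12\tfrac{d}{dt}D^2\le-cD^2+\epsilon_nD,$$

so $D\le\epsilon_n/c$. Since $\sup_t\|\mathbf W^t-\mathbf W^\star\|\to0$, the empirical flow never leaves the ball, with probability tending to one.

The triggered logits of the two flows then differ by at most $(\|\mathbf x\|+\mu)\epsilon_n/c$, uniformly in $t$. This tends to zero in probability because $n/\mu^2\to\infty$. Adding it to the error term in (A3) leaves the proofs in Appendix A.5 unchanged. □
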